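# A Short Proof of the Optimality of Distributed Inner Product Estimation with Clifford Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed inner product estimation (DIPE), two parties without a quantum link estimate the overlap of their unknown $n$-qubit states. Zheng, Wang, Yu, Xu, and Zhang showed that global Clifford measurements achieve the optimal sample complexity $\Theta(\sqrt{2^n})$, with a variance bound that improves with the nonstabilizerness of the states. Their proof splits the variance into four terms and uses the unitary $3$-design property and Schur–Weyl duality for the Clifford group. We prove the full theorem without any of these steps. We write one round of the protocol as a single observable, equal to an averaged swap plus a mean-zero combination of Pauli observables. A counting argument bounds the covariance of the coefficients, and one application of this bound controls both the choice of circuit and the shot noise. The constants are explicit, and the two leading ones are asymptotically sharp. The average-case theorem of the same authors follows by symmetry.

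## I. Introduction

Once quantum devices can no longer be simulated classically, a natural way to test them is to compare them with each other. Elben *et al.* [1] proposed doing so with shared randomized measurements. The underlying task, *distributed inner product estimation (DIPE)*, is to estimate $\mathrm{Tr}[\rho\sigma]$ when $\rho$ and $\sigma$ are held in different laboratories. Anshu, Landau, and Liu [2] showed that $\Theta(\sqrt{2^n})$ copies are necessary and sufficient at constant accuracy, using measurements drawn from a unitary $4$-design.

Zheng *et al.* [3] then proved that the Clifford group, which is not a $4$-design, achieves the same scaling. Their argument treats the second, third, and fourth moments of the ensemble separately. The first two come from design identities. The last comes from the work of Chen and Zhu [4], which rests on Schur–Weyl duality for the Clifford group [5].

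A more elementary approach to Clifford measurements uses the probability that given Pauli operators become diagonal [6, 7]. In the work closest to ours, Cho and Kim [7] use these probabilities to bound the variance of purity and inner product estimators. They retain the splitting of the variance, which leaves three different double sums over Pauli operators to estimate [7, Eq. (18)]. More recent work treats purity estimation with logarithmic-depth Clifford circuits [8] and worst-case DIPE with local measurements [9].

In this work, we show that the splitting is unnecessary. We average over the circuit at the level of operators on all the copies used in a round. The Clifford group then enters through one quadratic form, and one eigenvalue bound proves the main theorem of Zheng *et al.* [3, Theorem 12]. The only symmetry needed is that the group acts transitively on commuting pairs of Pauli operators, for which we include a proof. As a separate application, we recover their average-case theorem [3, Theorem 5].

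Section II describes the protocol and its observable. Section III states the main theorem, Section IV treats the average case, and Section V concludes. The proofs are in the appendices.

## II. General Framework for DIPE

Let $d=2^n$ and $\mathcal P_n=\{I,X,Y,Z\}^{\otimes n}$, and let $\mathcal Z=\{I,Z\}^{\otimes n}$ be the set of diagonal Pauli operators. A star, as in $\mathcal P_n^*$, removes the identity. For $n$-qubit states $\rho$ and $\sigma$, write
$$
\omega=\mathrm{Tr}[\rho\sigma],\qquad r_P=\mathrm{Tr}[P\rho],\qquad s_P=\mathrm{Tr}[P\sigma],\qquad
\|\Xi_{\rho,\sigma}\|_2^2=\sum_{P\in\mathcal P_n}r_P^2s_P^2 .
$$
With $\mathbb S$ the swap of two $n$-qubit registers, orthogonality of the Pauli operators gives
$$
\mathbb S=\frac1d\sum_{P\in\mathcal P_n}P\otimes P,\qquad
\sum_a|aa\rangle\langle aa|=\frac1d\sum_{P\in\mathcal Z}P\otimes P,\qquad
\sum_{P\in\mathcal P_n}r_P^2=d\,\mathrm{Tr}[\rho^2]\le d. \tag{1}
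$$

### A. Protocol

We use the protocol of Refs. [1–3] unchanged. Each round has two steps.

**Step 1.** The parties share a uniformly random element $U$ of the Clifford group $\mathrm{Cl}_n$. They measure $m$ copies of $U\rho U^\dagger$ and $m$ copies of $U\sigma U^\dagger$ in the computational basis, obtaining $a_1,\dots,a_m$ and $b_1,\dots,b_m$.

**Step 2.** They compute
$$
\mathbb X_m=\frac1{m^2}\sum_{i,j=1}^m f(a_i,b_j),\qquad f(a,b)=(d+1)\delta_{a,b}-1. \tag{2}
$$

The output $\hat\omega$ is the mean of $\mathbb X_m$ over $N$ independent rounds. The *worst-case sample complexity* is the least $Nm$ for which $\Pr\{|\hat\omega-\omega|\ge\varepsilon\}\le\delta$ for all $\rho$ and $\sigma$.

### B. Observable of One Round

A round consumes the state $\tau=\rho^{\otimes m}\otimes\sigma^{\otimes m}$, and we write $\langle A\rangle=\mathrm{Tr}[\tau A]$. Let $P^{(i)}$ denote $P$ acting on the $i$-th of $m$ copies. Let $\mathbb S_{ij}$ swap the $i$-th copy of $\rho$ with the $j$-th copy of $\sigma$. Define
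$$
\bar P=\frac1m\sum_{i=1}^mP^{(i)},\qquad G_P=\bar P\otimes\bar P,\qquad \bar{\mathbb S}=\frac1{m^2}\sum_{i,j=1}^m\mathbb S_{ij}.
$$
None of these operators depends on $U$. The circuit enters only through the numbers
$$
\xi_P=(d+1)\,\mathbf 1\{UPU^\dagger\text{ is diagonal}\}-1,\qquad P\in\mathcal P_n^* .
$$

**Lemma 1.** *Given $U$, the variable $\mathbb X_m$ is the outcome of measuring, in the state $\tau$, the observable*
$$
A_U=\bar{\mathbb S}+\frac1d\sum_{P\in\mathcal P_n^*}\xi_P\,G_P. \tag{3}
$$

See Appendix A for the proof. The first term is the collective overlap estimator of Bădescu, O'Donnell, and Wright [10], from whom we also take the view of an estimator as an observable on all copies. The second term is the error caused by measuring the two states separately.

## III. DIPE with the Global Clifford Ensemble

### A. Covariance of the Coefficients

Since $A_U$ is affine in the $\xi_P$, we need only their means and covariances.

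**Lemma 2.** *For uniform $U\in\mathrm{Cl}_n$, each $\xi_P$ has mean zero, and every eigenvalue of the matrix $C_{PQ}=\mathbb E[\xi_P\xi_Q]$ is at most $2d$.*

This inequality is known in other forms. It is a matrix version of the bound that Chen and Zhu derive from representation theory [4, Theorem 3], and it reflects the known spectrum of the symplectic graph [11]. Appendix A proves it by a standard count. Our contribution is to apply it to the operators $G_P$ rather than to the numbers $r_Ps_P$, so that it also controls the shot noise.

### B. Variance and Sample Complexity

The two lemmas give Theorem 12 of Ref. [3] with explicit constants.

**Theorem 3.** *For all $n,m\ge1$ and all $n$-qubit states $\rho,\sigma$, the estimator $\mathbb X_m$ has mean $\mathrm{Tr}[\rho\sigma]$ and variance*
$$
\mathbb V(\mathbb X_m)\le\frac{2\cdot 2^n}{m^2}+\frac6m+\frac{2}{2^n}\|\Xi_{\rho,\sigma}\|_2^2. \tag{4}
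$$
*For fixed $\varepsilon,\delta\in(0,1)$, the worst-case sample complexity is $\Theta(\sqrt{2^n})$. More precisely, $m=\lceil\sqrt d\,\rceil$ and $N=\lceil7/(\delta\varepsilon^2)\rceil$ suffice, and $Nm\ge\sqrt{(1-\delta)d/2}$ is necessary.*

The proof is in Appendix A. We make three remarks.

First, the three terms of Eq. (4) have a common origin. Apart from $2/m$ for the averaged swap, they all come from expanding $\frac2d\sum_P(r_P^2+\frac1m)(s_P^2+\frac1m)$.

Second, neither coefficient $2$ can be replaced by a smaller constant, as Appendix A also shows.

Third, the lower bound proved here concerns this protocol. Anshu *et al.* [2, Theorem 5] prove that every protocol using local operations and classical communication needs $\Omega(\sqrt d)$ copies to reach a small constant error with probability $2/3$. As in Ref. [3], their result shows that the scaling is optimal among all such protocols. Our proofs do not use it.

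## IV. Average Sample Complexity

Now let $U$ come from any unitary ensemble. Replace $f$ in Eq. (2) by a real function with $f(a,b)=f(a\oplus b,0)$ for which $\mathbb X_m$ is unbiased for all states. This covers the classical functions that Ref. [3] uses for Pauli-invariant ensembles.

Put $\|f\|_2^2=\sum_af(a,0)^2$. Let $\mathbb V^a_f$ be the variance of $\mathbb X_m$ averaged over Haar random pure states $\rho$ and $\sigma$, taken either equal or independent.

**Theorem 4.** *We have $f(0,0)=2^n$ and, in both cases,*
$$
\mathbb V^a_f\le\|f\|_2^2\left(\frac{2}{2^nm^2}+\frac{6}{4^nm}+\frac{6}{8^n}\right). \tag{5}
$$

See Appendix B for the proof. This recovers Theorem 5 of Ref. [3] and shows that the additional term $f(0,0)^2/4^n-1$ appearing there is zero.

If $\|f\|_2^2\le8^n$, then $m=\lceil\|f\|_2/\sqrt d\,\rceil$ makes Eq. (5) at most $14$. For unitary $2$-designs, brickwork circuits, and local $2$-designs, $\|f\|_2^2$ equals $4^n+2^n-1$, $19^{n/2}$, and $5^n$, respectively. This gives the average sample complexities $\mathcal O(\sqrt{2^n})$, $\mathcal O(\sqrt{2.18^n})$, and $\mathcal O(\sqrt{2.5^n})$.

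## V. Conclusions

We derived the state-dependent variance bound and the optimal sample complexity of global Clifford DIPE from one operator identity and one covariance bound. The average-case theorem followed by symmetry. We did not revisit the state-dependent results of Ref. [3] for brickwork circuits, local Clifford circuits, or approximate designs.

The argument applies to any distribution on Clifford circuits for which the $\xi_P$ have mean zero and covariance of norm $\mathcal O(d)$. It would be interesting to determine how few gates such a distribution needs.

---

# Supplemental Material

- **Appendix A** proves the main theorem and its two lemmas.
- **Appendix B** deduces the average-case theorem and is not needed for Appendix A.
- **Appendix C** proves the textbook transitivity property used in Appendix A.

## Appendix A: Proof of the Results for the Global Clifford Ensemble

### 1. Observable of One Round

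*Proof of Lemma 1.* Given $U$, a round measures $\tau$ in the basis $(U^\dagger)^{\otimes2m}|a_1\cdots a_mb_1\cdots b_m\rangle$. Hence $f(a_i,b_j)$ is the outcome of the following observable on the pair of copies $(i,j)$:
$$
U^{\dagger\otimes2}\Big[(d+1)\sum_a|aa\rangle\langle aa|-I\Big]U^{\otimes2}
=\frac{d+1}{d}\sum_{P:\;UPU^\dagger\in\pm\mathcal Z}P\otimes P-I
=\mathbb S+\frac1d\sum_{P\in\mathcal P_n^*}\xi_P\,P\otimes P .
$$
Both equalities use Eq. (1), and the signs produced by $U$ cancel in $P\otimes P$. These $m^2$ observables are all diagonal in the measured basis, so $\mathbb X_m$ is the outcome of their average, which is $A_U$. ∎

### 2. Covariance of the Coefficients

*Proof of Lemma 2.* By transitivity (Lemma 5), $UPU^\dagger$ is uniform on $\mathcal P_n^*$ up to sign. It is diagonal with probability $(d-1)/(d^2-1)=1/(d+1)$, so $\mathbb E\,\xi_P=0$.

Each element of $\mathcal P_n^*$ commutes with exactly half of $\mathcal P_n$. By transitivity again, two distinct commuting elements of $\mathcal P_n^*$ therefore both become diagonal with probability
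$$
\frac{(d-1)(d-2)}{(d^2-1)(d^2/2-2)}=\frac{2}{(d+1)(d+2)}.
$$
(For $n=1$ there are no such pairs.) Two anticommuting elements never both become diagonal.

Put $H_{PQ}=1$ if $P$ and $Q$ commute, and $H_{PQ}=-1$ otherwise. In all cases, including $P=Q$, the probability is then $(1+H_{PQ}+d\,\delta_{PQ})/[(d+1)(d+2)]$. Multiplying by $(d+1)^2$ and subtracting $1$ gives
$$
C=\frac{d+1}{d+2}\,(H+dI)-\frac{1}{d+2}\,J, \tag{A1}
$$
where $J\succeq0$ is the all-ones matrix.

When indexed by all of $\mathcal P_n$, the symmetric sign matrix $H$ has orthogonal rows, because for $P\ne Q$ the product $PQ$ commutes with exactly half of $\mathcal P_n$. Its square is $d^2I$, so its eigenvalues are $\pm d$. The principal submatrix in Eq. (A1) thus satisfies $H\preceq dI$, and $C\preceq2dI$. ∎

### 3. Variance and Sample Complexity

*Proof of Theorem 3.* By Lemmas 1 and 2, $\mathbb E\,\mathbb X_m=\langle\bar{\mathbb S}\rangle=\omega$. The cross terms in $\mathbb E_U\langle(A_U-\omega)^2\rangle$ vanish because $\mathbb E\,\xi_P=0$, so
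$$
\begin{aligned}
\mathbb V(\mathbb X_m)&=\langle(\bar{\mathbb S}-\omega)^2\rangle+\frac1{d^2}\sum_{P,Q\in\mathcal P_n^*}C_{PQ}\langle G_PG_Q\rangle\\
&\le\frac2m+\frac2d\sum_{P\in\mathcal P_n^*}\langle G_P^2\rangle .
\end{aligned}\tag{A2}
$$
We justify the inequality term by term.

- The first term is the average of $\langle(\mathbb S_{ij}-\omega)(\mathbb S_{kl}-\omega)\rangle$ over $i,j,k,l$. This quantity vanishes unless $i=k$ or $j=l$, which holds for at most a fraction $2/m$ of the indices. By Cauchy–Schwarz, its modulus is always at most $1-\omega^2\le1$.
- The matrix $\Gamma_{PQ}=\langle G_PG_Q\rangle$ is the Gram matrix of the operators $G_P\sqrt\tau$, so it is positive semidefinite. Lemma 2 therefore gives $\mathrm{Tr}[C\Gamma]\le2d\,\mathrm{Tr}\,\Gamma$.

In the state $\rho^{\otimes m}$, the observable $\bar P$ is an average of $m$ independent signs with mean $r_P$. Its second moment is at most $r_P^2+1/m$, and likewise for $\sigma$. Thus
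$$
\langle G_P^2\rangle\le\Big(r_P^2+\frac1m\Big)\Big(s_P^2+\frac1m\Big). \tag{A3}
$$
By Eq. (1), the right side sums to at most $\|\Xi_{\rho,\sigma}\|_2^2+2d/m+d^2/m^2$. Inserting this into Eq. (A2) proves Eq. (4).

*Sufficient number of copies.* We have $\|\Xi_{\rho,\sigma}\|_2^2\le\sum_Pr_P^2\le d$. For $m=\lceil\sqrt d\,\rceil\ge2$, Eq. (4) gives $\mathbb V(\mathbb X_m)\le7$. By Chebyshev's inequality, the failure probability is at most $7/(N\varepsilon^2)\le\delta$.

*Necessary number of copies.* Since $\mathbb E f(a_i,b_j)=\omega$, a collision $a_i=b_j$ has probability $(1+\omega)/(d+1)\le2/d$. If no round contains a collision, then $\hat\omega=-1$ and the error is at least $1$. By the union bound, success with probability $1-\delta$ requires
$$
1-\delta\le\frac{2Nm^2}{d}\le\frac{2(Nm)^2}{d}.\qquad∎
$$

*Remark (sharpness).* Take $\rho=\sigma=|0\rangle\langle0|^{\otimes n}$, so that $\|\Xi_{\rho,\sigma}\|_2^2=d$. For $m=1$, the collision probability $2/(d+1)$ gives $\mathbb V(\mathbb X_1)=2(d-1)$. As $m\to\infty$, the entry $\Gamma_{PQ}$ tends to $1$ for $P,Q\in\mathcal Z^*$ and to $0$ otherwise. Equation (A1) and the equality in Eq. (A2) then give $\mathbb V(\mathbb X_m)\to2(d-1)/(d+2)$. Letting $d$ grow shows that both coefficients $2$ in Eq. (4) are optimal.

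## Appendix B: Average Sample Complexity

*Proof of Theorem 4.* Since $f$ depends only on $a\oplus b$, its Fourier expansion gives
$$
O:=\sum_{a,b}f(a,b)|ab\rangle\langle ab|=\frac1d\sum_{P\in\mathcal Z}w_P\,P\otimes P,\qquad
\sum_{P\in\mathcal Z}w_P^2=\mathrm{Tr}[O^2]=d\|f\|_2^2,
$$
with real $w_P$. Unbiasedness for all states means $\mathbb E_U\,U^{\dagger\otimes2}OU^{\otimes2}=\mathbb S$. Taking traces against $I$ and $\mathbb S$ gives $w_I=1$ and $\sum_Pw_P=d\,f(0,0)=d^2$. Hence $f(0,0)=d$, and the numbers $u_P=w_P-(d+1)$ satisfy
$$
\sum_{P\in\mathcal Z^*}u_P=0,\qquad
\sum_{P\in\mathcal Z^*}u_P^2=d\|f\|_2^2-1-(d-1)(d+1)^2\le d\|f\|_2^2-d^3. \tag{B1}
$$
In particular, $\|f\|_2^2\ge d^2$.

From now on, $\mathbb E$ averages over the input states. Rotating both states by the same unitary preserves their joint distribution and $\omega$. We may therefore compute the average squared error with $U=I$:
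$$
\mathbb V^a_f=\mathbb E\langle(B+D-\omega)^2\rangle,\qquad
B=\frac Id+\frac{d+1}d\sum_{P\in\mathcal Z^*}G_P,\qquad
D=\frac1d\sum_{P\in\mathcal Z^*}u_PG_P .
$$
For the same reason, $\mathbb E\langle(B-\omega)^2\rangle$ is the average variance of the global Clifford protocol, and $\alpha:=\mathbb E\langle G_P^2\rangle$ does not depend on $P\in\mathcal P_n^*$. Equation (A2) gives
$$
\mathbb E\langle(B-\omega)^2\rangle\le\frac2m+2d\alpha .
$$

The unitaries $|a\rangle\mapsto|Ma\rangle$ with $M\in\mathrm{GL}_n(\mathbb F_2)$, applied to every copy, fix $B$. They act transitively on $\mathcal Z^*$ and on its ordered pairs of distinct elements. This has two consequences.

- The quantity $\mathbb E\langle(B-\omega)G_P\rangle$ is constant on $\mathcal Z^*$. Since $\sum_Pu_P=0$, the cross term between $B-\omega$ and $D$ vanishes.
- The quantity $\mathbb E\langle G_PG_Q\rangle$ takes a single value $\beta$ on distinct $P,Q\in\mathcal Z^*$, and $|\beta|\le\alpha$ by Cauchy–Schwarz. (Set $\beta=0$ if $n=1$.) Thus $\mathbb E\langle D^2\rangle=(\alpha-\beta)d^{-2}\sum_Pu_P^2$.

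Together with Eq. (B1), these give
$$
\mathbb V^a_f\le\frac2m+2d\alpha+2\alpha\Big(\frac{\|f\|_2^2}{d}-d\Big)=\frac2m+\frac{2\alpha\|f\|_2^2}{d}. \tag{B2}
$$

For a Haar random pure state and $P\ne I$, the variable $(1+r_P)/2$ has the $\mathrm{Beta}(d/2,d/2)$ distribution. Hence $\mathbb E\,r_P^2=1/(d+1)$ and $\mathbb E\,r_P^4=3/[(d+1)(d+3)]$. Whether the states are equal or independent, $\mathbb E\,r_P^2s_P^2\le\mathbb E\,r_P^4$, so Eq. (A3) yields
$$
\alpha\le\frac1{m^2}+\frac2{dm}+\frac3{d^2}.
$$
Substituting this into Eq. (B2) and using $2/m\le2\|f\|_2^2/(d^2m)$ proves Eq. (5). ∎

## Appendix C: Useful Lemma

The following is a special case of Witt's theorem. We give the standard proof by transvections; see, for example, Ref. [12].

**Lemma 5.** *Up to signs, $\mathrm{Cl}_n$ acts transitively by conjugation on $\mathcal P_n^*$ and on the ordered pairs of distinct commuting elements of $\mathcal P_n^*$.*

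*Proof.* If $Q,R\in\mathcal P_n$ anticommute, then $W_{Q,R}=(Q+R)/\sqrt2$ is a Hermitian unitary. It conjugates each Pauli operator $T$ to $\pm T$ or $\pm TQR$, so it is Clifford. It exchanges $Q$ and $R$ and fixes every operator that commutes with both.

Let $P\in\mathcal P_n$, and let $Q,Q'\in\mathcal P_n\setminus\{I,P\}$ commute with $P$. View $\mathcal P_n$ modulo phases as the symplectic space $\mathbb F_2^{2n}$, in which orthogonality means commutation. Since $(P^\perp)^\perp=\{I,P\}$, both $Q^\perp\cap P^\perp$ and $Q'^\perp\cap P^\perp$ are proper subspaces of $P^\perp$. Two proper subspaces cannot cover a vector space, so some $R$ commutes with $P$ and anticommutes with both $Q$ and $Q'$. Then $W_{R,Q'}W_{Q,R}$ fixes $P$ and maps $Q$ to $Q'$.

The case $P=I$ proves the first claim. The first claim and the case $P\ne I$ together prove the second. ∎
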